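# What a Sample Can Be Worth: Limits of Adaptive Skipping on Lazy Reversible Walks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random skipping reduces the cost of random walk-based sampling by reading only some of the visited nodes. We determine, up to polylogarithmic factors, how much more can be saved when skip lengths may depend on earlier samples and the estimator is arbitrary. We consider a stationary, lazy, reversible walk with constant costs, run forward and observed only through paid samples of $k$ bits each. Errors are measured uniformly over an arbitrarily small neighborhood of the chain. On every such chain, no strategy for estimating a membership probability $q$ improves the cost-based asymptotic variance of optimal random skipping by more than a factor $20k/(q(1-q))$. This factor depends on neither the number of states, the mixing time, nor the costs. Conversely, for $q=2^{-d}$ and $k\ge 5d$, we construct a chain on which the improvement is $\Omega(k/(qd^3\log^3k))$ once samples are expensive enough. The estimator achieving it is exactly unbiased for every stationary process. Thus a reversible walk with nonnegative autocorrelations can outperform independent sampling by an unbounded factor, even for $q=1/2$.**

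## I. Introduction

A crawler of a large network pays to move from one user to another, and pays again to read a user's profile. When reading is the larger expense, it is natural to pass several users between two readings.

Xu, Lee and Eun [1] made this tradeoff precise. They introduced a cost-based asymptotic variance, computed it for the policy that reads each visited node with probability $p$, and found the best $p$. We ask how far this optimum lies from the best that any skipping rule and any estimator can achieve.

### A. Motivation

In [1], longer skips bring the samples closer to independent ones, and independent sampling serves as the ideal. For a plain average of positively correlated samples, it is indeed the limit. A sampler has two further resources, however.

First, it can let the next skip depend on what it has just read. It may read densely in a promising region and leave other regions quickly. Second, a profile usually contains more than the attribute of interest. Two profiles, together with the number of steps between them, can reveal something about the nodes that were skipped.

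Neither resource has an obvious limit. When moving is nearly free, a skip may be arbitrarily long, and the skipped stretch may contain arbitrarily much information. The question is how much of that information can reach the sampler through a few profiles.

### B. Related Work

Geyer [2] and Owen [3] study the thinning of a Markov chain by a fixed factor. Owen finds the best factor for autoregressive correlations and costly evaluations. Like [1], these works optimize within a family of averages. Apers and Costes [4] treat the corresponding two-cost problem for finding a marked state.

Two kinds of lower bounds are available. If the whole trajectory is observed, the empirical average is asymptotically efficient [5], also among reversible chains [6]. This bounds the number of steps and gives the easier half of our Theorem 2. Chierichetti and Haddadan [7] bound the query complexity of general crawlers on worst-case graphs. Our access model is narrower, but our bound holds at each individual chain and counts readings even when steps are free.

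Our starting tool comes from thermodynamic uncertainty relations. Liu, Gong and Ueda [8] bound the instantaneous speed of a Markov chain by its entropy production. They cover discrete time, and they account for measurements through mutual information. Nishiyama and Hasegawa [9] bound the Fisher information about elapsed time in the same way. Our Lemma 1 is a version of these results, which concern a *uniform* change of speed. Such a change leaves the stationary distribution fixed, so we need a *state-dependent* one. For general perturbations, the response bound of [10] grows with the number of jumps and hence with the skip length. Lemmas 2 and 3 remove this dependence for our perturbation.

Our construction borrows the telescoping sum of multilevel Monte Carlo [11] and the splitting and roulette of rare-event simulation [12], [13]. Sampling more densely near interesting observations is also the idea of adaptive cluster sampling [14]. Here these devices must work along one forward trajectory that cannot be cloned.

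### C. Our Contributions

We consider a stationary, lazy, reversible chain that is run forward at constant costs and seen only through sampled $k$-bit profiles.

- We prove that $n$ adaptively timed samples carry $O(kn)$ Fisher information about a perturbation that moves stationary mass between two sets of states (Theorem 1).
- We deduce that optimal random skipping is locally minimax up to a factor $20k/(q(1-q))$ for a membership probability $q$. A similar bound holds for every function of the profile (Theorem 2 and Corollary 1).
- We show that the factor $k/q$ is attained up to polylogarithmic terms when $q=2^{-d}$ and $k\ge5d$ (Theorem 3). The strategy also beats independent sampling by this factor.

To our knowledge, neither the lower bound nor the example was known. The state-dependent policies in [1, Sec. IV] use free information about unsampled nodes, such as degrees, and are outside our model.

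## II. Preliminaries

We first fix notation and recall two standard facts. We then state the benchmark from [1].

### A. Theoretical Background

Let $\{X_t\}$ be an irreducible Markov chain on a finite set $\mathcal N$, whose transition matrix $P$ is reversible with respect to $\pi$. It is *lazy* if $P(i,i)\ge1/2$ for all $i$. Write $L=I-P$ and $\langle u,w\rangle=\sum_i\pi(i)u(i)w(i)$. For a nonconstant $f:\mathcal N\to\mathbb R$, define

$$\mu=\mathbb E_\pi f,\qquad \gamma=\mathrm{Var}_\pi(f),\qquad \gamma_1=\big(\mathbb E_\pi|f-\mu|\big)^2\le\gamma .$$

Let $v=\gamma+\alpha$ be the usual asymptotic variance, where $\alpha=2\sum_{t\ge1}\mathrm{Cov}_\pi(f(X_0),f(X_t))$. A lazy chain has nonnegative eigenvalues, so all these covariances are nonnegative.

If $X_0$ has density $\rho$ with respect to $\pi$, then $X_t$ has density $P^t\rho$. Using natural logarithms, put

$$\|\varphi\|_\rho^2=\langle\rho,\varphi^2\rangle,\qquad \mathrm{Ent}(\rho)=\langle\rho,\log\rho\rangle,\qquad \Delta_t(\rho)=\mathrm{Ent}(\rho)-\mathrm{Ent}(P^t\rho).$$

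The quantity $\mathrm{Ent}(P^t\rho)$ is nonnegative and nonincreasing in $t$.

Let $Y$ be a function of $X_0$, and let $\rho^Y$ be the conditional density of $X_0$ given $Y$. Conditioning raises the expected relative entropy by the mutual information. Hence, with $H$ denoting Shannon entropy,

$$\mathbb E\,\mathrm{Ent}(\rho^Y)=\mathrm{Ent}(\rho)+H(Y),\qquad \mathbb E\,\Delta_t(\rho^Y)=\Delta_t(\rho)+H(Y\mid X_t).\tag{1}$$

We also use the van Trees inequality [15]. Consider a smooth family of laws with Fisher information $\mathcal I(\varepsilon)$, and a smooth target $\psi(\varepsilon)$. Let $\lambda$ be a smooth probability density on a compact interval that vanishes at its ends and has $\mathcal I_\lambda=\int(\lambda')^2/\lambda<\infty$. Then every estimator $\hat\psi$ satisfies

$$\int\mathbb E_\varepsilon\big(\hat\psi-\psi(\varepsilon)\big)^2\lambda(\varepsilon)\,d\varepsilon\ \ge\ \frac{\big(\int\psi'\lambda\big)^2}{\int\mathcal I\lambda+\mathcal I_\lambda}.\tag{2}$$

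### B. Random Skipping

Each transition costs $B>0$, and each sample costs an additional $\theta>0$. In the notation of [1], $\theta=A-B$. Random skipping samples each visited node with probability $p$ and averages the results. By [1, Theorem 2], its cost-based asymptotic variance is

$$\Psi(p)=(\theta+B/p)(\gamma+\alpha p).$$

Let $\Psi^*=\min_{0<p\le1}\Psi(p)$. For a lazy chain,

$$\theta\gamma\ \le\ \Psi^*\ \le\ \big(\sqrt{\theta\gamma}+\sqrt{Bv}\big)^2.\tag{3}$$

The left inequality follows from $\alpha\ge0$. For the right one, take $p=\sqrt{B\gamma/(\theta\alpha)}$ if $\theta\alpha\ge B\gamma$. Otherwise take $p=1$ and use $\theta\alpha\le\sqrt{\theta\alpha\cdot B\gamma}$. Note that $\theta\gamma$ is the performance of an independent sampler that pays nothing to move.

## III. Adaptive vs. Random Skipping

We extend the cost-based asymptotic variance to arbitrary skipping rules and estimators. We then bound the information in a sample and convert this into a bound on cost. All proofs are in the Appendix.

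### A. Mathematical Model

Each state $i$ has a *profile* $y(i)\in\{0,1\}^k$, and $f(i)$ is a function of $y(i)$. The profile process need not be Markov. The chain starts from its stationary distribution.

A *policy* chooses sampling times $0\le T_1<T_2<\cdots$ and observes $y(X_{T_1}),y(X_{T_2}),\dots$. Each time, and the decision to stop, may depend on the earlier profiles and on private coins. The policy observes nothing else; in particular, it does not see whether a transition changed the state. After $n$ samples it outputs any estimate of $\mu$, having spent $\theta n+BT_n$. Each policy has a deterministic upper bound on $T_n$.

A *strategy* $\mathcal S$ is a sequence of policies, indexed by $\nu$, whose expected cost under $P$ tends to infinity. It may be designed with full knowledge of $P$. To prevent it from simply announcing $\mu$, we require it to work for nearby chains as well.

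For $0<\delta<1$, let $\mathcal U_\delta$ be the set of reversible chains $Q$ on $\mathcal N$ with $|Q(i,j)-P(i,j)|\le\delta P(i,j)$ for all $i,j$. Each $Q$ starts from its own stationary distribution $\pi_Q$. Define

$$\Psi(\mathcal S)=\lim_{\delta\downarrow0}\ \liminf_{\nu\to\infty}\ \Big[\sup_{Q\in\mathcal U_\delta}\mathbb E_Q(\mathrm{cost}_\nu)\Big]\Big[\sup_{Q\in\mathcal U_\delta}\mathbb E_Q\big(\hat\mu_\nu-\mathbb E_{\pi_Q}f\big)^2\Big].\tag{4}$$

Like $\Psi(p)$, this is a limiting product of cost and mean squared error.

A state may be read as a class of users. If $\pi_Q$ is rational, split each state $j$ into $n_j\propto\pi_Q(j)$ users. Move from each user of class $i$ to each user of class $j$ with probability $Q(i,j)/n_j$. This walk is symmetric and has the same profile process as $Q$. A change of $\pi_Q$ thus represents a change in the unknown class sizes of a uniformly sampled population.

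### B. Information per Sample

Throughout this subsection, $P$ is lazy and reversible, and $g:\mathcal N\to[-1,1]$ takes at most two values. For small $\varepsilon$, consider

$$P_\varepsilon=I-(1+\varepsilon g)^{-1}L,\tag{5}$$

where $g$ acts by multiplication. This chain makes the same jumps as $P$, but its mean holding time at $i$ is multiplied by $1+\varepsilon g(i)$. It is reversible with respect to $\pi_\varepsilon\propto(1+\varepsilon g)\pi$. A similar reweighting by a change of time appears in [1, Theorem 4] as a design tool. Here it supplies the competing hypothesis.

We begin with the known case of a uniform change of speed [8], [9], in the form that we need.

*Lemma 1:* For every density $\rho$, function $\varphi$ and integer $t\ge1$,

$$t\,\big|\langle\rho,LP^{t-1}\varphi\rangle\big|\le\sqrt{2\Delta_t(\rho)}\ \|\varphi\|_{P^t\rho}.\qquad\square$$

Now let $D_t(\rho,\varphi)=\frac{d}{d\varepsilon}\langle\rho,P_\varepsilon^t\varphi\rangle\big|_{\varepsilon=0}$. This is the response of $\mathbb E\varphi(X_t)$ to (5) over one skip, with the initial law held fixed.

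*Lemma 2:* For all $\rho,\varphi,t$, we have $D_t(\rho,\varphi)^2\le\big(17+12\Delta_t(\rho)\big)\,\|\varphi\|^2_{P^t\rho}$. □

The skip length enters only through the entropy lost. Lemma 2 is not yet enough, since summing it over $n$ skips gives an information bound of order $n^2$. We need to charge each skip only for the variance created during that skip.

*Lemma 3:* Let $X_0$ have density $\rho$, and let $V=\mathbb E\big(\varphi(X_t)-P^t\varphi(X_0)\big)^2$. Then

$$D_t(\rho,\varphi)^2\le\big(52+15\Delta_t(\rho)\big)\,V.\qquad\square$$

The variances $V$ of successive skips add up, as they belong to martingale increments. The entropy lost while skipping must first have been supplied by samples, at a rate of at most $k$ bits each. These two observations give the following.

*Theorem 1:* Run any policy on the stationary chain $P_\varepsilon$. The Fisher information of its observations at $\varepsilon=0$ is at most

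$$\Big(1+\sqrt{63\,k\,\mathbb E n}\Big)^2,$$

where $\mathbb En$ is the expected number of samples under $P$. □

### C. Lower Bound Under Cost Constraint

*Theorem 2:* For every lazy reversible chain with $k$-bit profiles and every strategy $\mathcal S$,

$$\Psi(\mathcal S)\ \ge\ \max\Big\{\frac{\theta\gamma_1}{63k},\ Bv\Big\}.\qquad\square$$

*Corollary 1:* Under the same assumptions, $\Psi^*\le80k\,(\gamma/\gamma_1)\,\Psi(\mathcal S)$. If $f$ is the indicator of a set of stationary probability $q$, then

$$\frac{\Psi^*}{\Psi(\mathcal S)}\le\frac{20k}{q(1-q)}.\qquad\square$$

Suppose that a sample reveals only a membership bit, and that $q$ is bounded away from $0$ and $1$. Then the policy of [1] is within a constant factor of optimal on every lazy reversible chain. We have not tried to optimize the constant.

Laziness cannot simply be dropped from Theorem 2. On two states that are exchanged with probability close to one, sampling at every step achieves $(\theta+B)v$. Here $v$ is arbitrarily small, while $\gamma_1=1/4$ for the indicator of one state.

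## IV. Beating Independent Sampling

Corollary 1 leaves room for large gains when profiles are long or the attribute is rare. We now show that both gains occur, and that they multiply.

### A. Profiles That Keep Time

Fix an integer $\ell\ge1$, and put

$$m=2^\ell,\qquad J=2\ell,\qquad t_j=2^j/m\quad(0\le j\le J).$$

The *clock chain* runs in continuous time. Its state is $\xi=(s,z^0,\dots,z^{J-1})$, with an attribute $s\in\{0,1\}$ and registers $z^j\in\{-1,1\}^m$. The attribute flips at rate $1$. Each coordinate of $z^j$ flips at rate $s/(2t_j)$. The chain is irreducible and its rates are symmetric, so it is reversible with uniform stationary distribution.

The registers move only while $s=1$. Comparing $z^j$ at the two ends of an interval of length $t_j$ therefore measures the fraction of that interval spent at $s=1$. To read this fraction, define

$$S_j(\xi,\tilde\xi)=\Lambda\Big(\frac{z^j\cdot\tilde z^j}{m}\Big),\qquad \Lambda(x)=\begin{cases}-\log x,&x\ge1/e,\\ 2-ex,&x<1/e.\end{cases}$$

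Trusting these readings would bias the estimate as soon as the rates changed. We use only differences of the same statistic over intervals of equal length:

$$W=s(0)+\frac12\sum_{j=0}^{J-1}\Big[S_j\big(\xi(t_j),\xi(2t_j)\big)-S_j\big(\xi(0),\xi(t_j)\big)\Big].\tag{6}$$

Each bracket has mean zero for every stationary process. Since $2t_j=t_{j+1}$, computing $W$ takes $J+2$ samples.

*Lemma 4:* For the stationary clock chain, $\mathbb EW=1/2$ and $\mathrm{Var}(W)\le14J/m$. □

Thus $O(\log m)$ samples are as accurate as $\Omega(m/\log m)$ independent ones.

### B. Rare Attributes

Take $d$ independent clock chains $\xi_1,\dots,\xi_d$, with attributes $s_1,\dots,s_d$. Fix an integer $N>3m$. Run copy $i$ at speed $N^{2i}$, so that its unit of time is $u_i=N^{-2i}$. Let $X(t)$ be the joint state. The profile is the whole state, which has $d(1+Jm)$ bits.

Put $F_0=1$ and $F_i=s_1\cdots s_i$. The function to estimate is $f=F_d$, whose mean is $q=2^{-d}$. Let $\eta=4^{-d}/(J+2)$. For joint states $x,\tilde x$ with $i$-th components $\xi_i,\tilde\xi_i$, let $S_{ij}(x,\tilde x)=F_{i-1}(x)\,S_j(\xi_i,\tilde\xi_i)$.

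The routine $\mathsf{Visit}(i,T)$ proceeds as follows.

1. Sample $x=X(T)$. If $F_{i-1}(x)=1$, set $w=1$. Otherwise, return $0$ with probability $1-\eta$, and with probability $\eta$ continue with $w=1/\eta$.
2. If $i<d$, run $\mathsf{Visit}(i+1,T+u_i/N)$ and then $\mathsf{Visit}(i+1,T+2u_i/N)$, with outputs $Z'$ and $Z''$. If $i=d$, set $Z'=Z''=0$.
3. Sample $x_j=X(T+t_ju_i)$ for $0\le j\le J$, and return

$$w\Big\{F_{i-1}(x)\big(s_i(x)-\tfrac12\big)+\frac12\sum_{j=0}^{J-1}\big[S_{ij}(x_j,x_{j+1})-S_{ij}(x,x_j)\big]+Z'+Z''\Big\}.\tag{7}$$

A call at level $i$ lasts at most $mu_i$. Since $mu_{i+1}<u_i/N$ and $3u_i/N<t_0u_i$, all samples are taken in increasing order of time.

All sampling times of $\mathsf{Visit}(1,0)$ are multiples of $\tau=u_d/(mK)$, for any positive integer $K$. Let $P$ be the transition matrix of $X$ over time $\tau$. It is symmetric with positive entries, and we take $K$ large enough that it is lazy. The routine is then a policy in the sense of Section III-A.

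*Proposition 1:* Let $Z$ be the output of $\mathsf{Visit}(1,0)$. For every stationary process on the state space, $q+2qZ$ is an unbiased estimator of the mean of $f$ under that process. □

In this statement $q=2^{-d}$ is only a constant of the algorithm, and the true mean may be different. Our strategy repeats the routine in well-separated rounds along the trajectory and averages the results.

*Theorem 3:* Let $d\ge1$ and $k\ge5d$ be integers, and let $q=2^{-d}$. There exist a lazy symmetric chain with $k$-bit profiles, an indicator $f$ of mean $q$, and a strategy $\mathcal S$ that is unbiased for every stationary process, such that for all sufficiently large $\theta/B$,

$$\Psi(\mathcal S)\ \le\ 10^5\,\frac{q\,d^3(\log_2k)^3}{k}\ \theta\gamma .$$

For $d=1$, the sampling times are deterministic. □

Let $\Gamma(k,q)$ be the supremum of $\Psi^*/\Psi(\mathcal S)$ over all lazy reversible chains with $k$-bit profiles, all indicators of mean $q$, all costs and all strategies. Corollary 1, Theorem 3 and (3) together give the following.

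*Corollary 2:* For $q=2^{-d}$ and $k\ge5d$,

$$\frac{10^{-5}}{d^3(\log_2k)^3}\cdot\frac kq\ \le\ \Gamma(k,q)\ \le\ 40\,\frac kq.\qquad\square$$

The guaranteed gain exceeds one only when $k/q$ is large. The example shows what is possible in the model, and we do not claim that real social networks behave in this way.

## V. Conclusion

We have bounded the improvement over random skipping that adaptive skip lengths and arbitrary estimators can bring, for lazy reversible walks observed only through their samples. For short profiles and balanced attributes, the improvement is at most a constant on every chain. For $q=2^{-d}$ and $k\ge5d$, the largest improvement is $k/q$ up to polylogarithmic factors, and it is achieved without bias.

The exact logarithmic factors remain open, as does the need for the factor $1/q$ when $k=1$. Our lower bound also does not cover crawlers that can return to earlier nodes.

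## Appendix: Proofs

In parts A–C, write $\rho_r=P^r\rho$, $\varphi_r=P^{t-r}\varphi$, $\Delta=\Delta_t(\rho)$ and $\|\varphi\|=\|\varphi\|_{\rho_t}$. The process $\varphi_r(X_r)$ is a martingale, so $\|\varphi_r\|_{\rho_r}\le\|\varphi\|$. Since $D_0=0$, we may assume $t\ge1$.

### A. Proof of Lemma 1

Let $c_{ij}=\pi(i)P(i,j)$. Sums over $\{i,j\}$ run over unordered pairs of distinct states, and $0/0=0$. By reversibility, for each $0\le r<t$,

$$\langle\rho,LP^{t-1}\varphi\rangle=\langle\rho_r,L\varphi_{r+1}\rangle=\sum_{\{i,j\}}c_{ij}\big(\rho_r(i)-\rho_r(j)\big)\big(\varphi_{r+1}(i)-\varphi_{r+1}(j)\big).\tag{8}$$

The variance of a function $u$ under $P(i,\cdot)$ is at least $P(i,i)\sum_jP(i,j)(u(j)-u(i))^2$. Using laziness and summing the martingale increments gives

$$\sum_{r<t}\sum_{\{i,j\}}c_{ij}\big(\rho_r(i)+\rho_r(j)\big)\big(\varphi_{r+1}(i)-\varphi_{r+1}(j)\big)^2\le2\|\varphi\|^2.\tag{9}$$

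Next, laziness allows us to write $\rho_{r+1}(i)$ as the convex combination

$$\rho_{r+1}(i)=\sum_{j\ne i}2P(i,j)\,\frac{\rho_r(i)+\rho_r(j)}2+\big(2P(i,i)-1\big)\rho_r(i).$$

Apply Jensen's inequality to $\chi(x)=x\log x$, and use

$$\chi(a)+\chi(b)-2\chi\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{2(a+b)}.$$

The latter follows from $\chi(1+x)+\chi(1-x)\ge x^2$ for $|x|\le1$. We obtain

$$\sum_jP(i,j)\chi(\rho_r(j))-\chi(\rho_{r+1}(i))\ge\sum_{j\ne i}P(i,j)\frac{(\rho_r(i)-\rho_r(j))^2}{2(\rho_r(i)+\rho_r(j))}.$$

Averaging over $i\sim\pi$ and summing over $r$ yields

$$\sum_{r<t}\sum_{\{i,j\}}c_{ij}\frac{(\rho_r(i)-\rho_r(j))^2}{\rho_r(i)+\rho_r(j)}\le\Delta.\tag{10}$$

Now sum (8) over $r$ and apply the Cauchy–Schwarz inequality with (9) and (10). ∎

### B. Proof of Lemma 2

The derivative of $P_\varepsilon$ at $0$ is $gL$. Hence $D_t(\rho,\varphi)=\sum_{r<t}\beta_r$, where $\beta_r=\langle\rho_r,gL\varphi_{r+1}\rangle$. We estimate $\beta_r$ in two ways, using first the time after $r$ and then the time before it.

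First, condition on $Y=g(X_r)$, and let $\rho_r^Y$ be the conditional density of $X_r$. Then $\beta_r=\mathbb E\big[Y\langle\rho_r^Y,LP^{t-r-1}\varphi\rangle\big]$. Since $|Y|\le1$ and $H(Y)\le\log2$, Lemma 1, the Cauchy–Schwarz inequality and (1) give

$$(t-r)|\beta_r|\le\sqrt{2(\Delta+\log2)}\ \|\varphi\|.\tag{11}$$

Second, put $a_r=\langle\rho_r,g\varphi_r\rangle$ and $\beta_r'=\langle\rho,LP^r(g\varphi_{r+1})\rangle$. We have $\varphi_{r+1}-\varphi_r=L\varphi_{r+1}$ and $\rho_{r+1}-\rho_r=-L\rho_r$. Therefore $\beta_r=\beta'_r+a_{r+1}-a_r$. Moreover $|a_r|\le\|\varphi\|$, and Lemma 1 over $r+1$ steps gives

$$(r+1)|\beta'_r|\le\sqrt{2\Delta}\ \|\varphi\|.\tag{12}$$

Combine the two expressions for $\beta_r$ with weights $(t-r-1)/t$ and $(r+1)/t$. Summation by parts gives

$$D_t(\rho,\varphi)=\sum_{r<t}\frac{t-r-1}t\,\beta_r+\sum_{r<t}\frac{r+1}t\,\beta'_r+a_t-\frac1t\sum_{r<t}a_r.$$

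By (11) and (12),

$$|D_t(\rho,\varphi)|\le\Big(\sqrt{2(\Delta+\log2)}+\sqrt{2\Delta}+2\Big)\|\varphi\|.$$

The square of the bracket is at most $3(4\Delta+2\log2+4)\le12\Delta+17$. ∎

### C. Proof of Lemma 3

Take any $\zeta>\sqrt V$, and let $Y$ be $\varphi_0(X_0)/\zeta$ rounded to the nearest integer. By orthogonality,

$$\mathbb E\big(\varphi(X_t)-\zeta Y\big)^2=V+\mathbb E\big(\varphi_0(X_0)-\zeta Y\big)^2\le\tfrac54\zeta^2.\tag{13}$$

Thus $X_t$ nearly determines $Y$. To quantify this, compare the conditional law of $Y$ given $X_t$ with the law on the integers $a$ proportional to $\exp\big(-(a-\varphi(X_t)/\zeta)^2/2\big)$. Its normalizing sum is at most $1+\sqrt{2\pi}<3.51$. Entropy is at most cross-entropy, so (13) gives

$$H(Y\mid X_t)\le\tfrac58+\log3.51<2.$$

The quantity $D_t(\rho,\varphi)$ is linear in $\rho$, and it is unchanged when a constant is added to $\varphi$. Hence

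$$D_t(\rho,\varphi)=\mathbb E\,D_t(\rho^Y,\varphi-\zeta Y).$$

Apply Lemma 2 for each value of $Y$, followed by the Cauchy–Schwarz inequality, (1) and (13):

$$D_t(\rho,\varphi)^2\le\big(17+12(\Delta+2)\big)\cdot\tfrac54\zeta^2\le(52+15\Delta)\zeta^2.$$

Letting $\zeta\downarrow\sqrt V$ completes the proof. ∎

### D. Proof of Theorem 1

The private coins have a law that does not depend on $\varepsilon$, so the Fisher information is an average over them. The claimed bound is concave in $\mathbb En$. It therefore suffices to treat a deterministic policy.

Let $\Phi$ be any function of the observations, and set $T_0=0$. Let $h$ range over the sequences of profiles, including the empty one, that have positive probability and after which the policy takes another sample. There are finitely many. Under $P$, define:

- $w_h$, the probability of reaching $h$;
- $t_h$, the number of steps to the next sample;
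- $\rho^h$, the conditional density of the current state given $h$;
- $\varphi^h(i)$, the expected value of $\Phi$ when $h$ has been observed and the next sample is taken at state $i$.

Then $\sum_hw_h=\mathbb En$. Differentiating the initial law and each factor $P_\varepsilon^{t_h}$ by the product rule gives

$$\frac d{d\varepsilon}\mathbb E_\varepsilon\Phi\,\Big|_{\varepsilon=0}=\mathrm{Cov}\big(\Phi,g(X_0)\big)+\sum_hw_hD_{t_h}(\rho^h,\varphi^h).\tag{14}$$

Let $V_h$ and $\Delta_h$ be the variance and the entropy loss in Lemma 3 for $(\rho^h,\varphi^h,t_h)$.

Consider the Doob martingale of $\Phi$ given the entire trajectory up to time $T_j$. If the first $j-1$ profiles form $h$, its $j$-th increment is $\varphi^h(X_{T_j})-P^{t_h}\varphi^h(X_{T_{j-1}})$. Consequently,

$$\sum_hw_hV_h\le\mathrm{Var}(\Phi).$$

Next, follow $\mathrm{Ent}$ of the conditional density of the current state given the profiles seen so far. It starts at $0$ and drops by $\Delta_h$ during the skip after $h$. By (1), it rises by at most $k\log2$ in conditional expectation at each sample. Its final value is nonnegative, so

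$$\sum_hw_h\Delta_h\le k\log2\cdot\mathbb En.$$

We have $52+15k\log2\le63k$ and $\mathrm{Var}\,g(X_0)\le1$. Applying Lemma 3 and the Cauchy–Schwarz inequality to (14) gives

$$\Big|\frac d{d\varepsilon}\mathbb E_\varepsilon\Phi\,\Big|_{\varepsilon=0}\Big|\le\sqrt{\mathrm{Var}(\Phi)}\,\Big(1+\sqrt{63k\,\mathbb En}\Big).$$

Finally, take $\Phi$ to be the score of the observations at $\varepsilon=0$. The derivative and the variance then both equal the Fisher information. ∎

### E. Proofs of Theorem 2 and Corollary 1

Fix $\delta\in(0,1)$. Let $C_\nu$ and $R_\nu$ be the cost factor and the error factor in (4), so that $C_\nu\to\infty$.

*The cost of sampling.* Let $\sigma=1$ where $f>\mu$, and $\sigma=-1$ elsewhere. For $|\varepsilon|\le\delta/2$, put

$$\omega_\varepsilon=1+\delta/2+\varepsilon\sigma,\qquad Q_\varepsilon=I-\omega_\varepsilon^{-1}L.$$

Since $1\le\omega_\varepsilon\le1+\delta$ and $P$ is lazy, each $Q_\varepsilon$ is lazy and belongs to $\mathcal U_\delta$. Its stationary distribution is proportional to $\omega_\varepsilon\pi$. The target therefore satisfies

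$$\psi(\varepsilon)=\mu+\frac{\varepsilon\sqrt{\gamma_1}}{1+\delta/2+\varepsilon\,\mathbb E_\pi\sigma},\qquad\psi'(\varepsilon)\ge\frac{\sqrt{\gamma_1}}{(1+\delta)^2}.$$

Around any $\varepsilon_0$, this family has the form (5), with base chain $Q_{\varepsilon_0}$ and $g=\sigma/\omega_{\varepsilon_0}$. This $g$ takes two values in $[-1,1]$. Theorem 1 thus applies at every $\varepsilon_0$, with $\mathbb En\le C_\nu/\theta$. For a fixed prior $\lambda$ on $[-\delta/2,\delta/2]$, inequality (2) gives

$$R_\nu\ge\frac{\gamma_1(1+\delta)^{-4}}{\big(1+\sqrt{63kC_\nu/\theta}\big)^2+\mathcal I_\lambda}.$$

Multiply by $C_\nu$, let $\nu\to\infty$, and then let $\delta\downarrow0$. We obtain $\Psi(\mathcal S)\ge\theta\gamma_1/(63k)$.

*The cost of walking.* This is the classical efficiency argument [5], [6]. Let $u$ solve $Lu=f-\mu$ with $\mathbb E_\pi u=0$. Then $v=\langle Lu,u+Pu\rangle=\langle u,u\rangle-\langle Pu,Pu\rangle$. For small $\varepsilon$, the chain

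$$Q_\varepsilon(i,j)=P(i,j)\,\frac{1+\varepsilon(u(i)+u(j))}{1+\varepsilon(u(i)+Pu(i))}$$

belongs to $\mathcal U_\delta$ and is reversible with respect to $(1+\varepsilon(u+Pu))\pi$. Its target is $\mu+\varepsilon v$.

Let $\iota_\varepsilon(i)$ be the Fisher information of row $i$, and let $\bar\iota_\varepsilon$ be its stationary mean. At $\varepsilon=0$, a transition from $i$ to $j$ has score $u(j)-Pu(i)$. Hence $\bar\iota_\varepsilon\to v$ as $\varepsilon\to0$.

The observations carry no more information than the whole path up to the bounded stopping time $T_n$. The information in that path is

$$O(1)+\mathbb E\sum_{r<T_n}\iota_\varepsilon(X_r)=\bar\iota_\varepsilon\,\mathbb ET_n+O(1).$$

The equality follows by solving the Poisson equation for $\iota_\varepsilon-\bar\iota_\varepsilon$ and applying optional stopping. The $O(1)$ terms are uniform over policies and small $\varepsilon$.

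Use $\mathbb ET_n\le C_\nu/B$ in (2), let $\nu\to\infty$, and then shrink the support of the prior to $0$. This gives $\Psi(\mathcal S)\ge Bv^2/v=Bv$, which proves Theorem 2.

By (3) and $k\gamma/\gamma_1\ge1$,

$$\Psi^*\le\big(\sqrt{63k\gamma/\gamma_1}+1\big)^2\,\Psi(\mathcal S)\le80k\,(\gamma/\gamma_1)\,\Psi(\mathcal S).$$

For an indicator, $\gamma=q(1-q)$ and $\gamma_1=4q^2(1-q)^2$. This proves Corollary 1. ∎

### F. Proof of Lemma 4

The mean follows from stationarity. Let $U(a,b)$ be the time average of $s$ over $[a,b]$, and condition on the entire path of $s$.

The $m$ coordinatewise products of $z^j(a)$ and $z^j(a+t_j)$ are then independent signs with mean $e^{-U(a,a+t_j)}\in[1/e,1]$. Their average has variance at most $1/m$. The function $\Lambda$ is convex and $e$-Lipschitz, and its derivative is $e^2$-Lipschitz. The reading error

$$S_j\big(\xi(a),\xi(a+t_j)\big)-U(a,a+t_j)$$

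therefore has conditional variance at most $e^2/m$ and conditional mean in $[0,e^2/(2m)]$. The $2J$ reading errors in (6) are conditionally independent, since they involve different registers or disjoint intervals.

We have $\frac12[U(t_j,2t_j)-U(0,t_j)]=U(0,t_{j+1})-U(0,t_j)$. Hence (6) telescopes to

$$W-\tfrac12=\big[U(0,m)-\tfrac12\big]+\big[s(0)-U(0,1/m)\big]+\mathcal E,$$

where $\mathcal E$ is half the signed sum of the reading errors. We bound the three second moments in turn.

The autocovariance of $s$ at lag $t$ is $e^{-2t}/4$, so the first term has second moment at most $1/(4m)$. The second term is at most $1$ in absolute value and vanishes unless $s$ flips before time $1/m$. Its second moment is thus at most $1/m$. Finally, since $J\le m$,

$$\mathbb E\,\mathcal E^2\le\frac{Je^2}{2m}+\Big(\frac{Je^2}{4m}\Big)^2\le7.11\,\frac Jm.$$

Minkowski's inequality and $J\ge2$ now give $\mathrm{Var}(W)\le(1.5/\sqrt2+\sqrt{7.11})^2J/m\le14J/m$. ∎

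### G. Proof of Proposition 1

Define functions of the state by $G_{d+1}=0$ and $G_i=F_{i-1}(s_i-\frac12)+2G_{i+1}$. Then

$$G_1=\frac12\sum_{i=1}^d\big(2^iF_i-2^{i-1}F_{i-1}\big)=\frac{2^df-1}2,$$

so $f=q+2qG_1$. We show by downward induction on $i$ that $\mathsf{Visit}(i,T)$ has expected output $\mathbb EG_i$ for every fixed $T$.

Define the output of every potential call, with its own independent coins, whether or not the call is executed. Given the trajectory, the multiplier in step 1 (which is $0$, $1$ or $1/\eta$) has mean one and is independent of the coins of all other calls. The expected output is therefore the expectation of the braces in (7).

By stationarity, each difference of the $S_{ij}$ has mean zero. By induction, $Z'$ and $Z''$ each have mean $\mathbb EG_{i+1}$. The total is $\mathbb EG_i$. ∎

### H. Proof of Theorem 3

Choose the largest $\ell\ge1$ with $d(1+Jm)\le k$, and pad the profiles to $k$ bits. This is possible because $k\ge5d$. Maximality gives $k<d(1+2(J+2)m)\le5dJm$. Also $J=2\log_2m\le2\log_2k$.

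*One round as $N\to\infty$.* The potential calls of $\mathsf{Visit}(1,0)$ form a binary tree with $2^d-1$ vertices. For a call $c$ at level $i$, let $\Xi_c$ list the states of copy $i$ at the $J+2$ sampling times of $c$. Two facts hold as $N\to\infty$, with $d$, $m$ and $\eta$ fixed.

1. The $\Xi_c$ converge jointly in law to independent copies of $(\xi(0),\xi(t_0),\dots,\xi(t_J))$ for a stationary clock chain. Indeed, different levels use independent chains. Two calls at level $i$ start at least $Nu_i/2$ apart, and each lasts only $mu_i$.
2. With probability tending to one, at all sampling times of every call at level $i$, each copy $l<i$ is in the state it had when the call's ancestor at level $l$ started. Indeed, these times lie within $3u_l/N$ of that start.

On the event in fact 2, the output and the number of samples are fixed functions of the $\Xi_c$ and the coins. Both are always bounded, uniformly in $N$. Their moments therefore converge to those of the limiting model in which both facts hold exactly.

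In that model, say that a call at level $i$ is *live* if $F_{i-1}=1$ at its start. A call that is not live has no live descendants and returns $0$. The root is live.

Let $W_c$ be the statistic (6) computed from $\Xi_c$, and let $s_c$ be the initial attribute in $\Xi_c$. A live call $c$, with children $c'$ and $c''$, returns

$$Z_c=\big(W_c-\tfrac12\big)+s_c\,(Z_{c'}+Z_{c''}).$$

Here $Z_{c'}$ and $Z_{c''}$ denote the children's outputs when they are live, and are zero at the last level. They are centered by induction, and independent of each other and of $\Xi_c$. Since $\mathbb Es_c=1/2$, we get $\mathbb EZ_c^2=\mathrm{Var}(W)+\mathbb EZ_{c'}^2$. By Lemma 4, the root satisfies

$$\mathbb EZ^2\le14\,dJ/m.$$

Each level has one live call in expectation, which takes $J+2$ samples. Each level also has, in expectation, at most one call that is not live but has a live parent. Such a call takes one sample before tossing its coin.

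Further samples occur only if some coin of probability $\eta$ succeeds. They contribute at most $2^d\eta\cdot2^d(J+2)=1$ in expectation. The expected number of samples is thus at most $d(J+3)+1\le3dJ$.

*A neighborhood of a fixed chain.* Fix $N$ large, and then fix $K$ so that $P$ is lazy. One round now spans a fixed number $M_1$ of steps. Choose $M_2\ge1$ so that every eigenvalue of $P^{M_2}$, other than the top one, has absolute value at most $1/4$.

The moments of a round and the eigenvalues are continuous in the transition matrix. Hence, for $\delta$ small, every $Q\in\mathcal U_\delta$ satisfies

$$\mathbb E_QZ^2\le16\,dJ/m,\qquad\mathbb E_Qn\le4dJ,$$

and the nontrivial eigenvalues of $Q^{M_2}$ have absolute value at most $1/3$.

*Many rounds.* Run $\nu$ rounds, starting one every $M_1+M_2$ steps, and average their estimates $q+2qZ$. This is unbiased by Proposition 1.

Consider two rounds $l$ apart. Condition the earlier output on the state at the end of its round, and the later output on the state at the start of its round. The Markov property and the spectral bound show that their covariance is at most $3^{-l}\mathrm{Var}_Q(Z)$ in absolute value. The mean squared error is therefore at most

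$$\frac{4q^2}\nu\Big(1+2\sum_{l\ge1}3^{-l}\Big)\frac{16\,dJ}m=\frac{128\,q^2dJ}{\nu m}.$$

If $\theta/B\ge M_1+M_2$, the expected cost is at most $5dJ\theta\nu$. Using $\gamma\ge q/2$, $1/m\le5dJ/k$ and $J\le2\log_2k$, we conclude that

$$\Psi(\mathcal S)\le\frac{640\,\theta q^2d^2J^2}m\le51200\,\frac{q\,d^3(\log_2k)^3}k\ \theta\gamma.$$

For $d=1$, the only call is the root, which is always live. The sampling times are then deterministic. ∎
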